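# A Sharp Condition for the Comparison of Discriminatory Processor Sharing Policies with Adaptive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Discriminatory Processor Sharing queue with Poisson arrivals, exponential job sizes with rates $\mu_1\ge\dots\ge\mu_M$, and load $\rho<1$. Osipova proved that, if $\mu_{j+1}/\mu_j\le 1-\rho$ for all $j$, then moving nonincreasing weights towards the $c\mu$-rule does not increase the expected sojourn time. We show that this remains true when the new weights are adaptive, that is, depend on time and on the history of the queue. We also relax the restriction to
$$\frac{\mu_{j+1}}{\mu_j}\le 1-\frac{\rho}{3+2\sqrt{2-\rho}},$$
so that the ratio $4/5$ is enough at every load. For adaptive weights, three-class examples show that the new threshold is the best possible at every load. Above the threshold the expected sojourn time grows by a factor less than $5/4$. If the initial weights need not be nonincreasing, it can grow by a factor at least of order $1/(1-\rho)$, even under Osipova's restriction. The examples use weights that change, so they do not contradict the conjecture of Kim and Kim on constant weights.

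**Key-words:** Discriminatory Processor Sharing, exponential service times, adaptive weights, monotonicity, sharp threshold.

## 1 Introduction

In the Discriminatory Processor Sharing (DPS) model of Kleinrock [6], each of $M$ job classes has a positive weight. One server divides its capacity among the jobs present in proportion to their weights. Equal weights give Processor Sharing (PS). The model describes bandwidth sharing and weighted round-robin scheduling, see the survey of Altman et al. [1].

For exponential job sizes the expected sojourn time is minimized by the $c\mu$-rule, which gives strict priority to the classes with smaller means, see [11]. It is natural to expect that every move of the weights towards this rule is an improvement.

The known results on this question start from Fayolle et al. [4], who found a linear system for the expected sojourn times. Weight selection was considered by Avrachenkov et al. [2] and by Kim and Kim [5]. Kim and Kim proved that DPS is at least as good as PS when the classes with smaller means have larger weights. They conjectured that, among such vectors, increasing the ratios of consecutive weights never increases the expected sojourn time.

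Osipova [9] proved the conjecture under the restriction $\mu_{j+1}/\mu_j\le1-\rho$, where $1/\mu_j$ are the means and $\rho$ is the load. Neighbouring classes that violate the restriction must have equal weights. In heavy traffic the restriction requires the ratios of the means to tend to infinity. Verloop, Ayesta and Borst [12] developed sample-path comparisons of policies, which give the monotonicity for two classes. Verloop, Ayesta and Núñez-Queija [13] obtained monotonicity in the heavy-traffic limit.

The restriction in [9] serves only to show that the coordinates of an auxiliary vector $y$ are ordered. In the present paper we show that this ordering has an exact meaning. It holds if and only if no *adaptive* move of the weights towards the $c\mu$-rule increases the expected sojourn time. We then find the weakest condition on the load and on the ratios of neighbouring means and weights that guarantees it.

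For nonincreasing initial weights this replaces $1-\rho$ by a threshold that always exceeds $4/5$. This improves the theorem of [9] for constant weights, and for adaptive weights it cannot be improved further. We also bound the loss above the threshold, and show that no constant bound exists for unordered initial weights.

Section 2 gives the model and the problem. Section 3 states the results and proves the comparison theorem. Section 4 constructs the examples, and Section 5 gives numerical values. The main technical lemma is proved in the Appendix.

## 2 Previous results and problem formulation

Class $k=1,\dots,M$ has Poisson arrivals of rate $\lambda_k>0$ and exponential job sizes with mean $1/\mu_k$. The arrival processes and sizes are independent. Throughout the paper
$$\mu_1\ge\dots\ge\mu_M,\qquad \rho_k=\frac{\lambda_k}{\mu_k},\qquad \rho=\sum_k\rho_k<1,\qquad \varepsilon=1-\rho,\qquad\lambda=\sum_k\lambda_k .$$
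The system starts empty, and $N_k(t)$ is the number of class $k$ jobs at time $t$.

An *adaptive weight vector* is a process $\alpha(t)\in(0,\infty)^M$ that is predictable with respect to the history of arrivals and departures. Thus it may depend on time and on the queue lengths, but it does not see the job sizes. In a nonempty system, class $k$ receives the fraction $\alpha_kN_k/\sum_i\alpha_iN_i$ of the capacity. Given the history, the remaining sizes are independent and exponential. We put
$$\overline T(\alpha)=\frac1\lambda\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\sum_kN_k(u)\,du .\tag{1}$$
When the weights are constant or depend only on the state, this is the stationary expected sojourn time, by Little's law.

We write $\alpha\succeq\beta$, and call $\alpha$ *steeper* than $\beta$, if at all times
$$\frac{\alpha_{j+1}}{\alpha_j}\le\frac{\beta_{j+1}}{\beta_j},\qquad j=1,\dots,M-1.\tag{2}$$
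Equivalently, $\alpha_k\beta_j\ge\alpha_j\beta_k$ for all $k<j$. Let $G$ be the set of constant vectors $g$ with $g_1\ge\dots\ge g_M>0$.

Theorem 1 of [9] states that $\overline T(\alpha)\le\overline T(\beta)$ for $\alpha,\beta\in G$ with $\alpha\succeq\beta$, provided that
$$\frac{\mu_{j+1}}{\mu_j}\le1-\rho,\qquad j=1,\dots,M-1.\tag{3}$$
We allow $\alpha$ to be adaptive, and ask how far (3) and the assumption $\beta\in G$ can be relaxed.

## 3 Expected sojourn time monotonicity for adaptive weights

For $R\ge1$ define
$$\Phi_\rho(R)=1+\frac{\rho\,(R-1)}{\big(\sqrt{R+1}+\sqrt{(2-\rho)R}\,\big)^2},\qquad \theta(\rho)=1-\frac{\rho}{3+2\sqrt{2-\rho}} .\tag{4}$$
The function $\theta$ decreases from $1$ to $4/5$ on $(0,1)$, and $\theta(\rho)>1-\rho$.

**Theorem 1.** *Let $\beta\in G$, and let $\alpha,\gamma$ be adaptive weight vectors with $\alpha\succeq\beta\succeq\gamma$. Either of them may equal $\beta$.*

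*(a) If*
$$\frac{\mu_j}{\mu_{j+1}}\ge\Phi_\rho\!\left(\frac{\mu_j\beta_j}{\mu_{j+1}\beta_{j+1}}\right),\qquad j=1,\dots,M-1,\tag{5}$$
*then $\overline T(\alpha)\le\overline T(\beta)\le\overline T(\gamma)$.*

*(b) Whether or not (5) holds, $\overline T(\alpha)\le\overline T(\gamma)/\theta(\rho)<\frac54\,\overline T(\gamma)$.*

Condition (5) cannot be weakened at any point.

**Theorem 2.** *Let $0<\rho<1$, $m\ge1$ and $b\ge1$ satisfy $m<\Phi_\rho(mb)$. There is a three-class system with load $\rho$, $\mu_1/\mu_2=m$ and $\mu_3/\mu_2<1/2$, in which the vectors*
$$\beta=(b,1,1),\qquad \alpha=\begin{cases}(2b,1,1)&\text{when }N_3=0,\\ (b,1,1)&\text{when }N_3>0\end{cases}$$
*satisfy $\alpha\succeq\beta$ and $\overline T(\alpha)>\overline T(\beta)$.*

**Corollary 3.** *For $\beta\in G$, inequality (5) holds for a given $j$ under any one of the following conditions:*

1. $\mu_{j+1}/\mu_j\le\theta(\rho)$;
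2. $\mu_{j+1}/\mu_j\le4/5$;
3. $\beta_j/\beta_{j+1}\le(\mu_j/\mu_{j+1})^{2+2\sqrt2}$.

*If the constant $\theta(\rho)$, $4/5$ or $2+2\sqrt2$ is increased, then the corresponding condition, imposed for all $j$, no longer implies the conclusion of Theorem 1(a). In case 1 it fails at the given load, and in cases 2 and 3 at loads close to one.*

The assumption $\beta\in G$ is needed in both parts of Theorem 1, however different the means are.

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. Let $3/4\le\rho<1$ and $m\ge1/(1-\rho)$. Consider the system*
$$(\mu_1,\mu_2,\mu_3)=(m^2,m,1),\qquad(\rho_1,\rho_2,\rho_3)=\left(\tfrac14,\ \rho-\tfrac12,\ \tfrac14\right),$$
*which satisfies (3). Let $\beta=(\xi,1,\xi^2)$ and $\beta'=(\xi^2,\xi,1)$. Let $\alpha$ equal $\beta'$ and $\beta$ alternately, on time intervals of length $\tau=1/(4(1-\rho))$. Then for all sufficiently large $\xi$ we have $\alpha\succeq\beta$ and*
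$$\overline T(\alpha)\ge\frac{\kappa}{1-\rho}\,\max\{\overline T(\beta),\overline T(\beta')\}.$$

**Remark 5.** For constant $\alpha\succeq\beta$ in $G$, Theorem 1(a) gives the inequality conjectured in [5] as soon as one of the two vectors satisfies (5). Case 3 of Corollary 3 relaxes the rule of [9, Remark 2] that classes with similar means receive equal weights.

**Remark 6.** Theorem 2 does not disprove the conjecture of [5], because its $\alpha$ depends on the state. We do not claim that the factor in Theorem 1(b) or the order of growth in Theorem 4 is optimal.

We now introduce the notation for the proofs. Fix a constant positive vector $\beta$, not necessarily in $G$, and let $x_k=\mu_k\beta_k$. Define the matrix $H$ by
$$(Hz)_k=\varepsilon z_k+\sum_i\rho_i\frac{x_k}{x_k+x_i}(z_k-z_i),\qquad z\in\mathbb R^M.\tag{6}$$
Its off-diagonal entries are nonpositive and its row sums equal $\varepsilon$. So it is strictly diagonally dominant and invertible. Put
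$$y=H^{-1}\mu,\qquad\mu=(\mu_1,\dots,\mu_M).$$
For unit arrival rates this is the vector $y$ of [9, Lemma 7], computed at the weights $\beta$.

For a state $n\ne0$ and a positive vector $g$ let
$$Q_z(n,g)=\frac1{\sum_ig_in_i}\sum_{k<j}n_kn_j\,(g_k\beta_j-g_j\beta_k)\,\frac{z_k-z_j}{x_k+x_j},\tag{7}$$
and let $Q_z(0,g)=0$.

The total unfinished work $W(t)$ does not depend on the weights. It is the workload of an M/G/1 queue, and increases stochastically to the stationary workload $W$. Since $\sum_kN_k(t)/\mu_k$ is the conditional mean of $W(t)$ given the history,
$$\mathbb E\Big(\sum_k N_k(t)/\mu_k\Big)^2\le\mathbb EW^2<\infty\tag{8}$$
for all $t$ and all adaptive weights.

The next lemma takes the place of the matrix identity of [5, 9]. It uses a quadratic test function, a standard device in queueing networks [3, 7]. The polynomial form of the relative values of DPS was used by Leino and Virtamo [8] to compute moments.

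**Lemma 7.** *Let $z\in\mathbb R^M$ and $c_k=(Hz)_k/\mu_k$. Under any adaptive weight vector $\alpha$,*
$$\lim_{t\to\infty}\frac1t\int_0^t\mathbb E\Big[\sum_kc_kN_k(u)+Q_z(N(u),\alpha(u))\Big]du=\sum_k\frac{\rho_kz_k}{\mu_k}.\tag{9}$$
*In particular, $\lambda\overline T(\beta)=\sum_k\rho_ky_k/\mu_k$.*

*Proof.* Put $w_j=n_j/\mu_j$ and
$$C_{kj}=\frac{x_kz_j+x_jz_k}{x_k+x_j}=z_j+x_j\frac{z_k-z_j}{x_k+x_j},\qquad V(n)=\frac12\sum_{k,j}C_{kj}w_kw_j+\frac12\sum_k\frac{z_kw_k}{\mu_k}.$$
The matrix $C$ is symmetric and $C_{kk}=z_k$. Hence, with $e_k$ the unit vectors,
$$\mu_k\big(V(n)-V(n-e_k)\big)=\sum_jC_{kj}w_j,\qquad \mu_k\big(V(n+e_k)-V(n)\big)=\sum_jC_{kj}w_j+\frac{z_k}{\mu_k}.$$
Let the current weights be $g$, let $n\neq0$, and let $s_k=g_kn_k/\sum_ig_in_i$. Class $k$ has arrival rate $\rho_k\mu_k$ and departure rate $s_k\mu_k$. So the drift of $V$ is
$$\sum_k\frac{\rho_kz_k}{\mu_k}+\sum_jw_j\sum_k(\rho_k-s_k)C_{kj}.$$
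By (6) and $\sum_ks_k=1$,
$$\sum_k\rho_kC_{kj}=z_j-(Hz)_j,\qquad\sum_ks_kC_{kj}=z_j+x_j\sum_ks_k\frac{z_k-z_j}{x_k+x_j}.$$
We use $w_jx_j=\beta_jn_j$ and pair the terms $(k,j)$ and $(j,k)$. The drift becomes
$$\sum_k\frac{\rho_kz_k}{\mu_k}-\sum_jc_jn_j-Q_z(n,g).$$
This expression is also correct for $n=0$.

Dynkin's formula applies, because $V$ is a polynomial, the jump rates are bounded, and the queue length is bounded by a Poisson process. By (8), $\mathbb EV(N(t))/t\to0$, which gives (9). The last statement is the case $z=y$, $\alpha=\beta$. ∎

**Proposition 8.** *Let $\beta$ be any constant positive vector. Then $\overline T(\alpha)\le\overline T(\beta)$ for all adaptive $\alpha\succeq\beta$ if and only if $y_1\ge\dots\ge y_M$.*

*Proof.* Apply Lemma 7 with $z=y$, so that all $c_k=1$. If $y$ is nonincreasing and $\alpha\succeq\beta$, then $Q_y\ge0$ and $\overline T(\alpha)\le\overline T(\beta)$.

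Suppose that $y_j<y_{j+1}$. Let $\alpha=(2\beta_1,\dots,2\beta_j,\beta_{j+1},\dots,\beta_M)$ when no classes other than $j$ and $j+1$ are present, and let $\alpha=\beta$ otherwise. Then $\alpha\succeq\beta$. Also $Q_y\le0$ in every state, with strict inequality in the state $e_j+e_{j+1}$.

The process $N$ is an irreducible Markov chain. It is positive recurrent, since the busy period has finite mean. So the state $e_j+e_{j+1}$ has positive stationary probability, and (9) gives $\overline T(\alpha)>\overline T(\beta)$. ∎

For $M=2$, subtracting the two equations of $Hy=\mu$ shows that $y_1-y_2$ is a positive multiple of $\mu_1-\mu_2$. Thus three classes are necessary in Theorems 2 and 4.

To describe $\Phi_\rho$, put
$$P_R(v)=\frac{(R+v)(1+\varepsilon v)}{\rho\,v(1-v)},\qquad P_R^*=\min_{0<v<1}P_R(v).\tag{10}$$

**Lemma 9.** *Let $R,R_1,R_2\ge1$.*

*(a) The minimum in (10) is attained at a point $v<1/2$, and $\Phi_\rho(R)=1+(R-1)/P_R^*$.*

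*(b) $\Phi_\rho(R)\le(R+1)/2$ and $\Phi_\rho(R)\le1/\theta(\rho)$. Moreover, $\Phi_\rho(R)\to1/\theta(\rho)$ as $R\to\infty$.*

*(c) $\Phi_\rho(R_1R_2)\le\Phi_\rho(R_1)\Phi_\rho(R_2)$ and $\Phi_\rho(R)\le1+(\ln R)/P_1^*$.*

*Proof.* (a) With $\zeta=v/(1-v)$,
$$\rho P_R(v)=\frac R\zeta+(R+1)(1+\varepsilon)\zeta+R(1+\varepsilon)+R+1 .$$
The minimum is at $\zeta^2=R/((R+1)(1+\varepsilon))<1$, and equals $(\sqrt{R+1}+\sqrt{(1+\varepsilon)R})^2$.

(b) This follows from (4) and the identity $1/\theta(\rho)=1+\rho/(1+\sqrt{2-\rho})^2$.

(c) By (a),
$$\Phi_\rho(e^u)-1=\max_{0<v<1}\frac{\rho v(1-v)}{1+\varepsilon v}\,q_v(u),\qquad q_v(u)=\frac{e^u-1}{e^u+v}.$$
We have $q_v(0)=0$, and $q_v'(u)=(1+v)e^u/(e^u+v)^2$ decreases for $u\ge0$. So $q_v$ is subadditive and $q_v(u)\le u/(1+v)$. The second fact is the logarithmic bound. The first gives
$$\Phi_\rho(R_1R_2)\le\Phi_\rho(R_1)+\Phi_\rho(R_2)-1\le\Phi_\rho(R_1)\Phi_\rho(R_2).\qquad∎$$

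The main step is the following lemma, whose proof is in the Appendix. Inequalities between vectors are coordinatewise.

**Lemma 10.** *Let $\beta\in G$, $z_1\ge\dots\ge z_M$ and $Hz\ge\mu$. If $k\le l$, $z_k=z_l$ and $(Hz)_l=\mu_l$, then*
$$(Hz)_k\le\mu_l\,\Phi_\rho(x_k/x_l).$$

*Proof of Theorem 1.* Consider the closed set
$$Z=\{z:\ z_1\ge\dots\ge z_M,\ Hz\ge\mu\}.$$
It contains the vector with all coordinates equal to $\mu_1/\varepsilon$. Its elements are positive, because $\varepsilon z_M\ge(Hz)_M\ge\mu_M$. So some $z\in Z$ minimizes $\sum_kz_k$.

Fix $k$, and let $l$ be the last index with $z_l=z_k$. We claim that $(Hz)_l=\mu_l$. Otherwise we could decrease $z_l$ slightly and stay in $Z$, since this keeps the order and does not decrease the other coordinates of $Hz$. By Lemma 10, the numbers $c_k=(Hz)_k/\mu_k$ satisfy
$$1\le c_k\le\Gamma,\qquad\text{where }\ \Gamma=\max_{i\le j}\frac{\mu_j}{\mu_i}\,\Phi_\rho(x_i/x_j).$$
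Since $z$ is nonincreasing, $Q_z(N,\alpha)\ge0\ge Q_z(N,\gamma)$. Lemma 7, applied to $\alpha$ and to $\gamma$, gives
$$\lambda\overline T(\alpha)\le\sum_k\frac{\rho_kz_k}{\mu_k}\le\Gamma\lambda\overline T(\gamma).\tag{11}$$
By Lemma 9(b), $\Gamma\le1/\theta(\rho)$, which proves part (b).

If (5) holds, then Lemma 9(c) gives $\Phi_\rho(x_i/x_j)\le\mu_i/\mu_j$ for all $i\le j$. Hence $\Gamma=1$ and $z=y$. The middle term of (11) is then $\lambda\overline T(\beta)$, which proves part (a). ∎

## 4 Examples of non-monotonicity

*Proof of Theorem 2.* Let $R=mb$, and let $v<1/2$ minimize $P_R$. Take
$$\mu=(m,1,v),\qquad(\rho_1,\rho_2,\rho_3)=(\delta,\delta,\rho-2\delta).$$
Then $x=(R,1,v)$. The matrix $H$ is invertible also for $\delta=0$, so $y$ is continuous there. For $\delta=0$ the equations $Hy=\mu$ read
$$\varepsilon y_1+\frac{\rho R}{R+v}(y_1-y_3)=m,\qquad\varepsilon y_2+\frac{\rho}{1+v}(y_2-y_3)=1,\qquad\varepsilon y_3=v .$$
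The last two give $y_2-y_3=(1-v)(1+v)/(1+\varepsilon v)$. Subtracting the second equation from the first, we get
$$\Big(\varepsilon+\frac{\rho R}{R+v}\Big)(y_1-y_2)=m-1-\frac{\rho v(R-1)}{(R+v)(1+v)}(y_2-y_3)=m-\Phi_\rho(R)<0 .$$
Thus $y_1<y_2$ for small $\delta>0$. The vector $\alpha$ of the theorem is the one constructed in the proof of Proposition 8 for $j=1$. Hence $\overline T(\alpha)>\overline T(\beta)$. ∎

The mechanism is as follows. While class 3 is absent, $\alpha$ removes class 1 jobs sooner and leaves class 2 jobs behind. The immediate gain is small, because the two means are close. When class 3 returns, the jobs left behind have a small weight and lose more capacity to the long jobs.

The two proofs also show that (5) is the sharp form of [9, Lemma 8]. Under (5) the vector $y$ is ordered. For every load and pair of ratios violating (5), there is a system in which it is not.

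*Proof of Corollary 3.* Cases 1 and 2 imply (5) by Lemma 9(b). For case 3, note that
$$P_1^*=\frac{(\sqrt2+\sqrt{2-\rho})^2}{\rho}\ge3+2\sqrt2 .$$
Let $m=\mu_j/\mu_{j+1}$ and $R=x_j/x_{j+1}\le m^{3+2\sqrt2}$. Lemma 9(c) gives $\Phi_\rho(R)\le1+\ln m\le m$.

For sharpness we use Theorem 2, in which the pair of classes 2 and 3 satisfies all three conditions.

Let $\theta'>\theta(\rho)$. Choose $m\ge1$ with $1/\theta'\le m<1/\theta(\rho)$. By Lemma 9(b), $m<\Phi_\rho(mb)$ for large $b$. This settles case 1. Case 2 follows because $\theta(\rho)\to4/5$ as $\rho\to1$.

Let $a>2+2\sqrt2$. For $\rho$ close to one, $P_1^*<1+a$. The function $m\mapsto\Phi_\rho(m^{1+a})$ equals $1$ at $m=1$, where its derivative is $(1+a)/P_1^*>1$. So Theorem 2 applies with $b=m^a$ and $m$ slightly larger than one. ∎

In the next example two policies are alternated and the result is worse than both, as in Parrondo's paradox [10]. The first policy stores work in class 3. The second makes the short jobs of class 1 wait until this work is done.

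*Proof of Theorem 4.* For $\xi\ge1$ we have $\beta'\succeq\beta$, so $\alpha\succeq\beta$. Note that $m\ge1/\varepsilon\ge4$ and $\tau\ge1$.

*The constant weights.* As $\xi\to\infty$, the coefficients $x_k/(x_k+x_i)$ with $i\ne k$ tend to $0$ or $1$. The limit of $H$ is still strictly diagonally dominant, so $y$ converges. For $\beta$ the limit solves
$$\varepsilon y_2=m,\qquad\tfrac12y_1=m^2+\rho_2y_2,\qquad\tfrac34y_3=1+\tfrac14y_1+\rho_2y_2 .$$
Hence $y_2\le m^2$ and $y_1,y_3\le3m^2$. For $\beta'$ the limit solves
$$\varepsilon y_3=1,\qquad(\varepsilon+\tfrac14)y_2=m+\tfrac14y_3,\qquad\tfrac34y_1=m^2+\rho_2y_2+\tfrac14y_3 .$$
Hence $y_3\le m$, $y_2\le5m$ and $y_1\le3m^2$. Since $\sum_k\rho_k/\mu_k<1$, Lemma 7 gives, for large $\xi$,
$$\lambda\max\{\overline T(\beta),\overline T(\beta')\}\le3m^2.\tag{12}$$

*One period of $\alpha$.* Let $J_\xi(n)=\mathbb E_n\int_0^{2\tau}N_1(u)\,du$, where the period starts in state $n$. The jump rates are bounded uniformly in $\xi$. In each state they converge to the rates of preemptive priority, with order $(1,2,3)$ on $[0,\tau)$ and order $(3,1,2)$ on $[\tau,2\tau)$. By uniformization and dominated convergence, $J_\xi(n)$ tends to the corresponding value $J_\infty(n)$.

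Consider this limit system. Let $p(n)$ be the probability that the initial work is at least $\tau$. Let $A$ be the class 3 work arriving in $[0,\tau)$.

Class 3 is served only after the initial work of classes 1 and 2 is done. So, if the total initial work is at least $\tau$, the service received by class 3 in $[0,\tau)$ does not exceed its own initial work. Class 3 then holds at least $A$ units of work at time $\tau$. Hence class 1 is not served during the next $\min(A,\tau)$ time units. The initial work, $A$ and the class 1 arrivals are independent, so
$$J_\infty(n)\ge\tfrac12\lambda_1\,\mathbb E\big[\min(A,\tau)^2\big]\,p(n).$$
We have $\mathbb EA=\tau/4$ and $\operatorname{Var}A=\tau/2$. The Paley–Zygmund inequality gives $\mathbb P(A\ge\tau/8)\ge1/36$. As $\lambda_1=m^2/4$,
$$J_\infty(n)\ge\kappa_0m^2\tau^2p(n),\qquad\kappa_0=(8\cdot64\cdot36)^{-1}.\tag{13}$$

*Averaging over periods.* By the Pollaczek–Khinchine formula, $W$ is a sum of independent terms whose number is geometric with ratio $\rho$. Each term is exponential with rate $\mu_k$ with probability $\rho_k/\rho$. The number of class 3 terms is geometric with ratio $r=\rho_3/(\rho_3+\varepsilon)\ge1/2$. Keeping only these terms,
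$$\mathbb P(W\ge\tau)\ge re^{-(1-r)\tau}\ge\frac1{2e}>\frac16 .$$
Therefore $\mathbb E\,p(N(2i\tau))=\mathbb P(W(2i\tau)\ge\tau)\ge1/6$ for all large integers $i$.

By (8), there is a finite set $B$ of states with $\mathbb P(N(t)\notin B)\le1/12$ for all $t$ and $\xi$. For large $\xi$ we have $J_\xi\ge J_\infty/2$ on $B$. By (13), $\mathbb EJ_\xi(N(2i\tau))\ge\kappa_0m^2\tau^2/24$ for all large $i$. Dividing by the period $2\tau$ gives $\lambda\overline T(\alpha)\ge\kappa_0m^2\tau/48$. Together with (12), this proves the theorem with $\kappa=\kappa_0/576$. ∎

## 5 Numerical results

The table compares the largest ratios $\mu_{j+1}/\mu_j$ allowed by restriction (3) and by case 1 of Corollary 3.

| $\rho$ | 0.1 | 0.5 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|---|
| $1-\rho$ | 0.9 | 0.5 | 0.1 | 0.01 | 0 |
| $\theta(\rho)$ | 0.983 | 0.908 | 0.823 | 0.802 | 0.8 |

The effect of Theorem 2 does not require small loads in classes 1 and 2. Take
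$$\lambda_1=\lambda_2=\lambda_3=1,\qquad\mu=(4.4,\,4,\,2),\qquad\beta=(10,1,1),$$
so that $\rho=43/44$. Condition (5) fails, since $\mu_1/\mu_2=1.1$ and $\Phi_\rho(11)\approx1.21$. Subtracting consecutive equations of $Hy=\mu$ gives
$$827(y_1-y_2)+160(y_2-y_3)=441.6,\qquad-5(y_1-y_2)+248(y_2-y_3)=1104 .$$
Hence $y_1-y_2=-608/1865$. Let $\alpha$ raise the first weight to $20$ whenever class 3 is absent. By Lemma 7,
$$\overline T(\alpha)-\overline T(\beta)=\frac{76}{3357}\,\mathbb E\left[\frac{N_1N_2}{20N_1+N_2};\ N_1N_2>0,\ N_3=0\right]>0,$$
where the expectation is stationary under $\alpha$.

## 6 Conclusion

For Poisson arrivals and exponential job sizes, the ordering of the vector $y$ of [9] is equivalent to monotonicity under all adaptive moves towards the $c\mu$-rule. For initial weights in $G$, condition (5) guarantees this ordering. No weaker condition on the load and the ratios of neighbouring classes does. In terms of the means and the load alone, the exact threshold is $\theta(\rho)$, which tends to $4/5$ in heavy traffic.

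Above the threshold an adaptive move can increase the expected sojourn time, but by a factor less than $5/4$. For initial weights outside $G$, the factor is unbounded as $\rho\to1$. We make no claim about exact monotonicity for two constant vectors that both violate (5).

## 7 Appendix

We first prove an elementary inequality. Fix $R\ge1$ and let $\psi(v)=(R+v)(1+v)/(1-v)$.

**Lemma 11.** *For $v_1,v_2\in(0,1)$ and $v=(v_1+v_2)/2$,*
$$\frac1{2v}\Big(R+v+\frac{2-\rho}{\rho}\sqrt{\psi(v_1)\psi(v_2)}\Big)\ge P_R^*.\tag{14}$$

*Proof.* Write $v_{1,2}=v\pm\delta$, so that $|\delta|<\min(v,1-v)$. We use the identity
$$\frac1{2v}\Big(1+\frac{2-\rho}\rho\cdot\frac{1+v}{1-v}\Big)=\frac{1+\varepsilon v}{\rho v(1-v)}.\tag{15}$$

First let $v\ge3-2\sqrt2$, which means $(1+v)^2\ge2(1-v)^2$. Then
$$\frac{\psi(v_1)\psi(v_2)}{\psi(v)^2}=\frac{\big(1-\frac{\delta^2}{(R+v)^2}\big)\big(1-\frac{\delta^2}{(1+v)^2}\big)}{1-\frac{\delta^2}{(1-v)^2}}\ge\frac{1-\frac{2\delta^2}{(1+v)^2}}{1-\frac{\delta^2}{(1-v)^2}}\ge1 .$$
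By (15), the left side of (14) is at least $P_R(v)$.

Now let $v<3-2\sqrt2$. Then $v(1-v)<10\sqrt2-14<1/7$. Also
$$\psi(v_1)\psi(v_2)\ge R^2\,\frac{(1+v)^2-\delta^2}{(1-v)^2-\delta^2}\ge R^2\,\frac{(1+v)^2}{(1-v)^2}.$$
By (15), the left side of (14) is at least
$$\frac{R(1+\varepsilon v)}{\rho v(1-v)}\ge\frac{R(7+\varepsilon)}\rho\ge\frac{R(6+2\varepsilon)}\rho\ge P_R(1/3),$$
where the last step uses $R+1/3\le4R/3$. ∎

*Proof of Lemma 10.* Since $\beta\in G$, we have $x_1\ge\dots\ge x_M$. Scaling $\beta$ does not change $H$, so we assume that $x_l=1$ and put $R=x_k\ge1$. Let
$$L=\{i:z_i<z_l\},\qquad U=\{i:z_i>z_l\},\qquad d_i=|z_i-z_l| .$$
If $i\in L$, then $i>l$ and $x_i\le1$. If $i\in U$, then $i<k$ and $x_i\ge R$. Define
$$f(u)=\varepsilon z_l+\sum_{i\in L}\frac{\rho_id_i\,u}{u+x_i},\qquad h(u)=\sum_{i\in U}\frac{\rho_id_i\,u}{u+x_i},\qquad D_j=\varepsilon+\sum_{i=1}^M\frac{\rho_ix_j}{x_i+x_j}.$$
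By (6), for every $j$,
$$(Hz)_j=f(x_j)-h(x_j)+(z_j-z_l)D_j .\tag{16}$$
For $j=l$ this gives $f(1)=\mu_l+h(1)>0$. For $j=k$ it gives $(Hz)_k=f(R)-h(R)$. It is therefore enough to prove that
$$h(R)\ge\Phi_\rho(R)\,h(1)\qquad\text{and}\qquad f(R)\le\Phi_\rho(R)\,f(1).\tag{17}$$

*The bound for $h$.* For $i\in U$, the ratio of the $i$-th terms of $h(R)$ and $h(1)$ is
$$\frac{R(1+x_i)}{R+x_i}\ge\frac{R+1}2\ge\Phi_\rho(R).$$
Here we used $x_i\ge R$ and Lemma 9(b).

*The bound for $f$.* If $L$ is empty, then $f$ is a positive constant and the bound holds. Otherwise put
$$a_i=\frac{\rho_id_ix_i}{f(1)(1+x_i)}>0,\qquad i\in L.$$
Then
$$\frac{f(u)}{f(1)}=1+(u-1)\sum_{i\in L}\frac{a_i}{u+x_i}.\tag{18}$$
Let $\omega_i=a_i/(R+x_i)$ and $S=\sum_{i\in L}\omega_i$. By (18) and Lemma 9(a), we have to show that $S\le1/P_R^*$.

Let $j\in L$. Since $\beta_j\le\beta_l=1/\mu_l$, we have $\mu_j\ge x_j\mu_l$. Since $x_j\le1$, we have $h(x_j)\ge x_jh(1)$. So (16) and $(Hz)_j\ge\mu_j$ give
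$$f(x_j)\ge\mu_j+h(x_j)+d_jD_j\ge x_jf(1)+d_jD_j .$$
In particular $x_j\neq1$, so $x_j<1$. Substituting (18) and dividing by $f(1)(1-x_j)$, we get
$$1\ge\sum_{i\in L}\frac{a_i}{x_i+x_j}+\frac{d_jD_j}{f(1)(1-x_j)} .$$
Let $\eta=\varepsilon/\rho$. As $\sum_{i\in L}\rho_i\le\rho$,
$$D_j\ge\sum_{i\in L}\rho_i\Big(\eta+\frac{x_j}{x_i+x_j}\Big).$$
We express $a_i$ and $\rho_i$ through $\omega_i$, and obtain for every $j\in L$
$$1\ge\sum_{i\in L}\omega_iK_{ji},\tag{19}$$
where
$$K_{ji}=\frac{R+x_i}{x_i+x_j}+\frac{d_j}{d_i}\cdot\frac{(R+x_i)(1+x_i)}{x_i(1-x_j)}\Big(\eta+\frac{x_j}{x_i+x_j}\Big).$$

We now average $K_{ji}$ and $K_{ij}$. Let $v=(x_i+x_j)/2$. The average of their first terms is $(R+v)/(2v)$. The average of their second terms is at least the geometric mean, in which $d_i$ and $d_j$ cancel. Thus
$$\frac{K_{ji}+K_{ij}}2\ge\frac{R+v}{2v}+\sqrt{\psi(x_i)\psi(x_j)}\,\sqrt{\frac{\eta^2+\eta}{x_ix_j}+\frac1{4v^2}} .$$
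Since $x_ix_j\le v^2$, the last square root is at least
$$\frac{2\eta+1}{2v}=\frac{2-\rho}{2\rho v}.$$
By Lemma 11, $(K_{ji}+K_{ij})/2\ge P_R^*$ for all $i,j\in L$.

Finally, multiply (19) by $\omega_j$ and sum over $j\in L$:
$$S\ge\sum_{i,j\in L}\omega_i\omega_j\,\frac{K_{ji}+K_{ij}}2\ge P_R^*\,S^2 .$$
Hence $S\le1/P_R^*$. This proves (17) and the lemma. ∎
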